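# One bias adjustment for the high dimensional scores of all symmetric Lipschitz methods, under normal noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** In high dimensions the principal component scores of training observations are stretched relative to those of new observations, by a factor that is known for standard principal component analysis (PCA). We solve the corresponding problem for every method that treats the variables symmetrically and returns a score function that is Lipschitz on the scale of principal component scores. The method may be sparse, supervised or nonlinear.

The sample size $n$ is fixed and the dimension $d$ grows. The data are a signal of rank less than $n$, with arbitrary loadings of bounded mean square, plus normal noise. The noise covariance is unknown, has diagonal entries between known bounds, and satisfies two mild spectral conditions. From the training data alone we construct synthetic observations on which each such method gives, in the limit, the same scores as on real new observations.

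For linear methods we find the exact set of attainable biases. They all share the shrinkage factors of PCA if and only if the loadings are, in empirical distribution and second moments, centered normal with variance proportional to the noise variance. Otherwise a computable projection has nonzero scores and no bias. For spherical noise and a fixed number of spikes of order $d/n$, the construction extends to $n\le d^{1-c}$. Neither normality nor the rank condition can simply be dropped.

## 1. Introduction

Dimension reduction is usually the first of two steps. A score function is fitted to training data, and a classifier, a regression or a reference map is built from the *sample scores* of those data. New observations are then handled through their *prediction scores*. When the dimension $d$ is much larger than the sample size $n$, the two kinds of scores differ systematically, and the second step can fail.

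Jung (2022) described this discrepancy for standard PCA, with $n$ fixed and $d\to\infty$. Both kinds of scores undergo the same rotation. The $k$th sample score is then multiplied by a factor $\rho_k>1$, and the $k$th prediction score is divided by it. Since $\rho_k$ can be estimated, the two can be put on a common scale.

That calculation rests on the eigenvalue equation. It does not apply once the analyst filters the variables, thresholds the loadings, uses class labels or fits a nonlinear encoder. Cross-validation does not close the gap, since it evaluates a fit to fewer than $n$ observations, and for fixed $n$ the difference persists in the limit. This leaves two questions. Does the bias belong to PCA, or must every method suffer it? And can it be adjusted without a separate analysis of each method?

A toy calculation shows that the first answer depends on the loadings. Suppose there is one component, and variable $i$ is summarized by $y_i=\theta_i+g_i$, where $g_i$ is standard normal and the $\theta_i$ have mean square one. If variable $i$ receives the weight $\psi(y_i)$, the sample scores are proportional to $E\{\psi(y)y\}$ and the prediction scores to $E\{\psi(y)\theta\}$. When the $\theta_i$ look like a normal sample, the first quantity is twice the second for every $\psi$. When $\theta_i=\pm1$, the weight $\psi(y)=y-y^3/6$ makes both equal to $1/3$, and the bias disappears.

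Real methods do not act on one variable at a time, and real variables are correlated. In Section 2 we show that, under our conditions, neither complication matters. A single synthetic test set, generated from the training data, reproduces the prediction scores of any symmetric Lipschitz method. For linear methods this gives the exact range of the bias and the best attainable principal angles. Section 3 contains the construction and an extension to growing $n$. Section 4 gives examples and two impossibility results. Proofs are in the supplementary material.

Earlier adjustments concern particular methods. For PCA, see Lee, Zou and Wright (2010), Dey and Lee (2019) and Jung (2022). Abrahamsen and Hansen (2011) treat kernel PCA, and Nakayama, Yata and Aoshima (2017) treat the support vector machine. The coupled bootstrap of Oliveira, Lei and Tibshirani (2024) applies to arbitrary algorithms, but it needs the noise covariance and evaluates the algorithm on noisier data.

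Our approach comes from compound decision theory (Robbins, 1951). For independent coordinates, symmetric rules gain little in risk over coordinatewise rules (Hannan and Robbins, 1955; Greenshtein and Ritov, 2009; Han and Niles-Weed, 2024). Efron (2011) used empirical Bayes means to correct selection bias, and Zhong, Su and Fan (2022) used them to improve PCA when $d\asymp n$. Identities forcing accurate estimates to correlate with their training noise underlie the tracing attacks of Dwork et al. (2015). The cubic weight above is a divergence-free denoiser in the sense of Ma and Ping (2017). To our knowledge, two things here are new. One is a guarantee for the realized output of an arbitrary symmetric Lipschitz fit, with fixed loadings and with the scores, noise variances and noise correlations all unknown. The other is the exact description of the linear biases that follows from it.

## 2. Asymptotic behavior of the scores of a general method

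### 2.1 Model and assumptions

The $d\times n$ training matrix is
$$\mathcal X=[X_1,\dots,X_n]=M+[\epsilon_1,\dots,\epsilon_n],$$
where $M$ is nonrandom. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. For positive constants $c,C,\sigma_-,\sigma_+$ we assume the following.

- **(B1)** $M$ has rank $m<n$, and $\|M\|_F^2\le Cd$.
- **(B2)** The $\epsilon_j$ are independent $N(0,\Gamma)$, and $\sigma_i=\Gamma_{ii}^{1/2}\in[\sigma_-,\sigma_+]$ for all $i$.
- **(B3)** $\|\Gamma\|\le Cd^{1-c}$ and $\operatorname{tr}(\Gamma^{-1})\le Cd$.

Only $\sigma_-$ and $\sigma_+$ are taken as known. The loadings may be dense, sparse or a mixture of both, and the eigenvectors of $\Gamma$ are otherwise arbitrary.

In an $m$-component model $X_j=Lz_j+\epsilon_j$, we condition on the true scores $Z=[z_1,\dots,z_n]$ and put $M=LZ$. This covers the model of Jung (2022) when the data are normal and the eigenvalues are bounded away from zero. It also covers the normal mixture used there for classification.

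If $Z$ has rank $m$, every value of the true scores equals $Za$ for some $a\in\mathbb R^n$. We therefore write a new observation as
$$X(a)=Ma+\epsilon_*,$$
where $\epsilon_*\sim N(0,\Gamma)$ is independent of the training data. With $e_j$ the $j$th coordinate vector, $X(e_j)$ is a new observation with the same true scores as $X_j$.

### 2.2 Sample and prediction scores

A *method* is a measurable, possibly randomized, rule that maps $\mathcal X$ to a function $F=F_{\mathcal X}:\mathbb R^d\to\mathbb R^q$, with $q$ fixed.

- It is *symmetric* if, for every data matrix and every permutation matrix $\Pi$, the function $x\mapsto F_{\Pi\mathcal X}(\Pi x)$ has the same law as $F_{\mathcal X}$.
- It is *Lipschitz* if $\|F(x)-F(x')\|\le d^{-1/2}\|x-x'\|$ for all $x,x'$.
- It is *linear* if $F(x)=d^{-1/2}B^Tx$ with $\|B\|\le1$.

By rescaling, our convergence statements also allow an extra factor $O_p(1)$ in the Lipschitz constant. The factor $d^{-1/2}$ is the usual normalization of principal component scores. No continuity of $F$ in the training data is required, so hard thresholding and combinatorial search are allowed.

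A symmetric method may use class labels or even the true scores. It may also be tailored to $(M,\Gamma)$, as long as it ignores the order of the variables. Sparse PCA, partial least squares, radial kernel methods and fully connected networks with i.i.d. initial weights are symmetric in their usual forms.

The sample and prediction score matrices are
$$\widehat W=[F(X_1),\dots,F(X_n)],\qquad \widehat W_*=[F(X(e_1)),\dots,F(X(e_n))].$$
Their difference is the bias that we want to adjust.

### 2.3 Main results

Section 3 constructs a random pair $(\widetilde M,\tilde\epsilon)$ from $\mathcal X$, using its own independent randomization. The construction makes no reference to any method.

**Theorem 1.** *Assume (B1)–(B3), let $n$ be fixed and let $d\to\infty$. For every sequence of symmetric Lipschitz methods and every $R<\infty$,*
$$\sup_{\|a\|\le R}\big\|F(Ma+\epsilon_*)-F(\widetilde Ma+\tilde\epsilon)\big\|\to0\quad\text{in probability}.$$

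The sequences of models and methods are arbitrary, so the error probability tends to zero uniformly over both. The same fitted function $F$ appears in both terms. It has been trained once, on all $n$ observations.

The theorem does not say that $\widetilde M$ is close to $M$, which is in general impossible for fixed $n$. It says that no symmetric Lipschitz fit can tell them apart. The coordinates of $\tilde\epsilon$ are conditionally independent, so the correlations in $\Gamma$ are never estimated.

The main tool is the following lemma, which does not involve normality. In its application, $x_i$ is the $i$th row of the training matrix and $\ell_i$ collects what is unobserved about variable $i$.

**Lemma 1.** *Fix $n$ and $k$. For each $d$, let $(x_i,\ell_i)$, $i\le d$, be exchangeable random vectors in $\mathbb R^n\times\mathbb R^k$, and write $\mathbf x=(x_1,\dots,x_d)$. Assume:*

*(a) Their empirical distribution converges weakly, in probability, to a nonrandom law $Q$. Under $Q$, $x$ has a positive density, and the conditional law $Q_x$ of $\ell$ is continuous in $x$ in total variation.*

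*(b) There is a random element $\zeta$ determining all the $\ell_i$, given which $\mathbf x$ has a smooth positive density $p_\zeta$, and $E\|\nabla\log p_\zeta(\mathbf x)\|^2=O(d)$.*

*Then, on an enlarged probability space, there are $\ell_1^\circ,\dots,\ell_d^\circ$ that are independent given $\mathbf x$, with laws $Q_{x_i}$, such that*
$$d^{-1}\sum_{i=1}^dE\big(\|\ell_i-\ell_i^\circ\|\wedge1\big)\to0 .$$

Exchangeability shows that the coarse positions of the rows act one variable at a time. The information bound (b) shows that their fine positions reveal little more.

We now turn to linear methods. Let $\mu_i\in\mathbb R^n$ be the $i$th row of $M$. To state limits we add a condition that always holds along subsequences.

- **(B4)** $M^TM/d\to K$, and the empirical distribution of the pairs $(\mu_i,\sigma_i)$ converges weakly to $G$.

Let $(\mu,\sigma)\sim G$ and $x=\mu+\sigma g$, with $g\sim N(0,I_n)$ independent. Define
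$$\tau^2=E\sigma^2,\qquad A=(K+\tau^2I)^{-1}K,\qquad V=E\operatorname{Cov}(\mu\mid x),\qquad \Delta=\tau^2A-V.$$
If $\kappa_k$ is a nonzero eigenvalue of $K$, the corresponding eigenvalue of $A$ is $\rho_k^{-2}$, where $\rho_k^2=1+\tau^2/\kappa_k$. These are the factors of Jung (2022), whose result gives $\widehat W_*=\widehat WA+o_p(1)$ for standard PCA. The matrix $\Delta$ measures how much a nonlinear estimate of $\mu$ gains over the linear one.

**Theorem 2.** *Assume (B1)–(B4) and let $n$ be fixed. Then $\Delta$ is nonnegative definite. Let $\mathcal E$ be the set of pairs of $q\times n$ matrices*
$$W=T_1(K+\tau^2I)^{1/2},\qquad W_*=WA+T_2\Delta^{1/2},\qquad T_1T_1^T+T_2T_2^T\preceq I_q .$$

*(i) For every sequence of symmetric linear methods, the distance from $(\widehat W,\widehat W_*)$ to $\mathcal E$ tends to zero in probability. Every point of $\mathcal E$ is the limit for some such sequence.*

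*(ii) The relation $\widehat W_*=\widehat WA+o_p(1)$ holds for all symmetric linear methods if and only if $\Delta=0$. This happens if and only if, under $G$,*
$$\mu\mid\sigma\ \sim\ N\big(0,\ \sigma^2\tau^{-2}K\big).\tag{1}$$

*(iii) If $(W,W)\in\mathcal E$, then $\operatorname{rank}W\le\operatorname{rank}\Delta$.*

*Remark 1.* Under (1), the factors $\rho_k$ are a property of the data. No penalty, threshold or use of labels changes them, and a symmetric linear method is unbiased only if its scores vanish in the limit.

*Remark 2.* When (1) fails, the bound in (iii) is attained by the projection in Corollary 2. For $m=1$ and $K\ne0$ this gives a dichotomy. Either every symmetric linear method has the shrinkage of PCA, or there is a single direction whose sample and prediction scores converge to the same nonzero multiple of the true scores.

### 2.4 Accuracy of the direction estimators

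At fixed $n$, the squared cosines between the PCA subspace and the signal subspace tend to $\rho_k^{-2}$ (Jung, 2022; see also Bernstein et al., 2026). The matrix $\Delta$ determines how much of this error can be removed. Write $\overline M=E(\widetilde M\mid\mathcal X)$, and let $K^{-1/2}$ denote the square root of the pseudoinverse of $K$.

**Corollary 1.** *Assume (B1)–(B4), with $n$ fixed and $\operatorname{rank}K=m\ge1$. Let a symmetric method return a $d\times m$ matrix $B$ with orthonormal columns. The $k$th largest squared cosine between the column spaces of $B$ and $M$ is at most the $k$th largest eigenvalue of*
$$A+K^{-1/2}\Delta K^{-1/2},$$
*up to $o_p(1)$. The first $m$ left singular vectors of $\overline M$ attain all these bounds. Standard PCA attains all of them if and only if (1) holds.*

## 3. Bias-adjusted scores

Let $x_1,\dots,x_d\in\mathbb R^n$ be the rows of $\mathcal X$, let $\phi_\sigma$ be the $N(0,\sigma^2I_n)$ density, and put $\delta=1/\log d$. For a distribution $H$ of $(\mu,\sigma)$, define the mixture density and the posterior by
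$$f_H(x)=\int\phi_\sigma(x-\mu)\,dH,\qquad dH_x=\frac{\phi_\sigma(x-\mu)}{f_H(x)}\,dH .$$
Fix $r$ with $m\le r<n$. The choice $r=n-1$ is always valid, so $m$ need not be known.

1. Let $\widehat P$ be the projection on the first $r$ right singular vectors of $\mathcal X$. Put $\hat f(x)=d^{-1}\sum_i\phi_\delta(x-x_i)$.
2. Take a finite $\delta$-net of $\{\mu:\widehat P\mu=\mu,\ \|\mu\|\le1/\delta\}\times[\sigma_-,\sigma_+]$. Let $\widehat G$ minimize $\|\hat f-f_H\|_{L^1}$ over distributions $H$ on this net.
3. Independently for each $i$, draw $x_i^+\sim N(x_i,\delta^2I_n)$. With probability $\min\{1,f_{\widehat G}(x_i^+)/\hat f(x_i^+)\}$, accept it and draw $(\tilde\mu_i,\tilde\sigma_i)$ from $\widehat G_{x_i^+}$. Otherwise put $(\tilde\mu_i,\tilde\sigma_i)=(x_i^+,0)$.
4. Let $\widetilde M$ have rows $\tilde\mu_i$, and let $\tilde\epsilon$ have independent $N(0,\tilde\sigma_i^2)$ coordinates.

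The choices in steps 1 and 2 are made as measurable functions of the unordered rows. For fixed $n$, step 2 is a convex problem in a number of unknowns that can be taken polynomial in $\log d$. The rejection in step 3 protects the few variables with very large loadings, which may carry much of the signal.

The bias-adjusted sample scores of a method are
$$\widehat W^{\rm(adj)}=\big[F(\widetilde Me_1+\tilde\epsilon),\dots,F(\widetilde Me_n+\tilde\epsilon)\big].$$
For symmetric Lipschitz methods, Theorem 1 gives $\widehat W^{\rm(adj)}=\widehat W_*+o_p(1)$. For linear methods the adjustment is simpler: one applies the fitted loadings to $\overline M$ in place of $\mathcal X$.

**Corollary 2.** *Assume (B1)–(B3) and let $n$ be fixed.*

*(i) For every sequence of symmetric linear methods, $d^{-1/2}B^T\overline M=\widehat W_*+o_p(1)$.*

*(ii) Assume also (B4). Let $B_0$ be the residual of $d^{-1/2}\mathcal X$ after projection on the columns of $\mathcal X-\overline M$. Then $\|B_0\|=O_p(1)$. The sample and prediction score matrices of $x\mapsto d^{-1/2}B_0^Tx$ both converge in probability to*
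$$K+\tau^2I-\tau^4(\tau^2I-V)^{-1},$$
*which has the same rank as $\Delta$.*

When $n$ grows, the bias remains of order one if the spiked variances are of order $d/n$. The singular values of $M$ are then still of order $d^{1/2}$. Scores are of order $(d/n)^{1/2}$, and a typical new observation has $\|a\|$ of order $n^{-1/2}$.

For spherical noise we treat this case by first reducing the data. Let $\widehat J$ contain the first $m$ right singular vectors of $\mathcal X$, and put
$$\hat\tau^2=\|\mathcal X(I-\widehat J\widehat J^T)\|_F^2/\{d(n-m)\}.$$
Let $g,g'$ be independent $N(0,I_d)$ vectors. Apply steps 1–4, with $r=m$, to the $d\times(m+1)$ matrix $[\mathcal X\widehat J,\hat\tau g]$, and let $\widetilde N$ be the first $m$ columns of the resulting signal matrix. In the next theorem, $\widetilde M=\widetilde N\widehat J^T$ and $\tilde\epsilon=\hat\tau g'$.

**Theorem 3.** *Assume (B1) and (B2), with $m\ge1$ fixed, $\Gamma=\tau^2I$ for a fixed $\tau$, and $n$ allowed to depend on $d$.*

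*(i) Suppose that $n\le d^{1-c}$, that $m$ is known, and that the nonzero singular values of $M$ are at least $cd^{1/2}$. For every sequence of symmetric methods with Lipschitz constant at most $(n/d)^{1/2}$, and every $R<\infty$,*
$$\sup_{\|a\|\le Rn^{-1/2}}\big\|F(Ma+\epsilon_*)-F(\widetilde Ma+\tilde\epsilon)\big\|\to0\quad\text{in probability}.$$

*(ii) Let $n>m$ be arbitrary, and let the columns of $J$ be an orthonormal basis of the row space of $M$. Suppose that the empirical distribution of the rows of $MJ$ converges, with its second moments, to $N(0,K_0)$. Then every sequence of symmetric linear methods satisfies*
$$d^{-1/2}B^TMJ=d^{-1/2}B^T\mathcal XJ\,(K_0+\tau^2I)^{-1}K_0+o_p(1).$$

*Remark 3.* Take one spike $\lambda$, unit noise and $d/n\to\gamma\in(0,\infty)$. Then $K_0=(\lambda-1)/\gamma$, and the factor in (ii) is $(\lambda-1)/(\lambda+\gamma-1)$. This is the shrinkage factor that Lee, Zou and Wright (2010) found for PCA. For loadings that look normal, it links the in-sample and out-of-sample slopes on the latent factor for every symmetric linear method.

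## 4. Examples and counterexamples

### 4.1 Normal, sparse and bounded loadings

Suppose the noise variances are equal and the entries of $L$ are a typical i.i.d. centered normal sample. Then (1) holds, whatever correlations are present within (B3). The adjustment of Jung (2022), written as multiplication by $A$, is then correct for every symmetric linear method.

Suppose that only $o(d)$ rows of $M$ are nonzero. Then $\mu=0$ under $G$, so $V=0$ and $\Delta=\tau^2A$. The bounds in Corollary 1 all equal one, and the signal subspace is estimated consistently.

Suppose the rows of $M$ are uniformly bounded. Then $E(\mu\mid x)$ is bounded, whereas $v^TAx$ is unbounded unless $Av=0$. By identity (S5) below, $\Delta$ has the same rank as $K$. Corollary 2 then gives unbiased scores for all components that are present in $K$.

### 4.2 Classification

Consider a normal mixture with common covariance $\Gamma$ and fewer than $n$ classes, each represented in the training set. A new member of the class of $X_j$ is distributed as $X(e_j)$. Let a classifier choose the largest coordinate of a symmetric Lipschitz $F$, and fix $\eta>0$.

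By Theorem 1, with probability tending to one, a label given to $\widetilde Me_j+\tilde\epsilon$ with margin at least $\eta$ is also given to $X(e_j)$. Failures at test time that occur with such a margin can therefore be detected from the training data. This applies to a whole pipeline, including any supervised selection of variables.

### 4.3 The role of the assumptions

**Proposition 1.** *Fix $n\ge2$, and enlarge the model, with suitable constants, in either of two ways.*

*(a) Allow independent noise coordinates, each the sum of a standard normal and a centered Bernoulli variable whose parameter depends on the coordinate.*

*(b) Allow $M$ to have rank $n$.*

*In each case there are a symmetric Lipschitz method $F$ and $\eta>0$ such that every sequence of possibly randomized statistics $S(\mathcal X)$ satisfies*
$$\liminf_{d\to\infty}\ \sup P\big\{|S(\mathcal X)-F(X(e_1))|>\eta\big\}\ge\tfrac12,$$
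*where the supremum is over the enlarged model. In case (a), $F$ is linear.*

So the adjustment for PCA needs only moment conditions, but an adjustment valid for all symmetric methods needs information on the shape of the noise.

Our construction also needs some protection against singular $\Gamma$. If $M=0$ and the variables come in pairs with identical noise, a method can find the pairs and return $d^{-1}\sum|x_i-x_{i'}|$, summed over pairs of coordinates. This vanishes on real observations but not on our synthetic ones.

## 5. Discussion

With normal noise satisfying (B2) and (B3), and a signal of rank less than $n$, the training data determine the limiting prediction scores of every symmetric Lipschitz method. For linear methods, one matrix $\Delta$ governs how far the bias can depart from that of PCA, how many unbiased scores exist, and how much the directions can be improved.

The results have several limits. They are consistency statements without rates, and we have not studied finite-sample performance. Step 2 fits a density on $\mathbb R^n$, so convergence may be slow unless the data are first reduced as in Theorem 3. Scores of smaller order than the principal component scale are not resolved. This includes scores based on a bounded number of variables with bounded loadings.

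Two regimes remain open. Once $n$ exceeds a large multiple of $\log d$, strongly correlated pairs of variables can be identified, and a synthetic test set would have to reproduce their correlation. When $d\asymp n$, Theorem 3(ii) still constrains symmetric linear methods. However, the true scores can no longer be recovered, and we do not have a synthetic test set for general loadings.

## Supplementary Materials

### S1. Proof of Lemma 1

Write $\mathrm{KL}$ for relative entropy. We use three standard facts.

- **Transportation** (Marton, 1986). A law $P$ on a product of $d$ finite sets can be coupled with a product law $P'$ so that the expected number of differing coordinates is at most $\{d\,\mathrm{KL}(P\|P')/2\}^{1/2}$.
- **Logarithmic Sobolev inequality** (Bakry, Gentil and Ledoux, 2014, Chapter 5). Let $U$ be uniform on a cube of side $h$ in any dimension. If $P$ has a smooth positive density $p$ on the cube, then $\mathrm{KL}(P\|U)\le h^2E_P\|\nabla\log p\|^2$.
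- **Counting types** (Cover and Thomas, 2006, Chapter 11). The number of sequences of length $N$ from a finite set $\mathcal A$ with a given empirical law $p$ is at least $(N+1)^{-|\mathcal A|}e^{N\mathsf H(p)}$, where $\mathsf H$ is entropy.

Fix $\eta>0$. Choose a map $\chi$ from $\mathbb R^k$ to a finite set $\mathcal A\subset\mathbb R^k$, continuous $Q$-almost everywhere, with $E_Q(\|\ell-\chi(\ell)\|\wedge1)\le\eta$. Put $s_i=\chi(\ell_i)$ and $\mathbf s=(s_1,\dots,s_d)$.

Fix $h\in(0,1)$ and partition $\mathbb R^n$ into cubes of side $h$. Let $[\mathbf x]$ be the sequence of cubes containing $x_1,\dots,x_d$. Let $\mathcal B$ be the finite family of cubes meeting the ball of radius $1/h$. For $b\in\mathcal B$, let $p_b$ be the law of $\chi(\ell)$ given $x\in b$ under $Q$. Define
$$p_h(s\mid x)=(1-h)p_b(s)+h/|\mathcal A|\qquad(x\in b\in\mathcal B),$$
and let $p_h(\cdot\mid x)$ be uniform on $\mathcal A$ for all other $x$.

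*Fine positions.* Given $[\mathbf x]$, the vector $\mathbf x$ lies in a cube of side $h$ in $\mathbb R^{nd}$. Let $U_{[\mathbf x]}$ be uniform on that cube. Conditioning on the cube does not change the gradient of the log density. Since $\zeta$ determines $\mathbf s$, the conditional mutual information satisfies
$$I(\mathbf s;\mathbf x\mid[\mathbf x])\le I(\zeta;\mathbf x\mid[\mathbf x])\le E\,\mathrm{KL}\big\{\mathcal L(\mathbf x\mid\zeta,[\mathbf x])\,\big\|\,U_{[\mathbf x]}\big\}\le C'h^2d,\tag{S1}$$
where $C'$ depends only on the bound in (b).

*Coarse positions.* Condition on $[\mathbf x]$ and on the number of times each symbol occurs in each cube. By exchangeability, $\mathbf s$ is then uniform over all arrangements with these counts. By (a), the frequency of each pair $(b,s)\in\mathcal B\times\mathcal A$ converges in probability to its $Q$-probability. Counting only the arrangements within $\mathcal B$ gives
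$$\mathsf H(\mathbf s\mid[\mathbf x])\ge d\sum_{b\in\mathcal B}Q(x\in b)\,\mathsf H(p_b)-o(d).\tag{S2}$$
The same convergence of frequencies gives
$$-\frac1d\sum_iE\log p_h(s_i\mid x_i)\le\sum_{b\in\mathcal B}Q(x\in b)\,\mathsf H(p_b)+\log\frac1{1-h}+Q(\|x\|>1/h)\log|\mathcal A|+o(1).$$
Subtract $\mathsf H(\mathbf s\mid\mathbf x)/d$, where $\mathsf H(\mathbf s\mid\mathbf x)=\mathsf H(\mathbf s\mid[\mathbf x])-I(\mathbf s;\mathbf x\mid[\mathbf x])$. By (S1) and (S2),
$$\limsup_{d\to\infty}\frac1dE\,\mathrm{KL}\Big\{\mathcal L(\mathbf s\mid\mathbf x)\,\Big\|\bigotimes_ip_h(\cdot\mid x_i)\Big\}\le C'h^2+\log\frac1{1-h}+Q(\|x\|>1/h)\log|\mathcal A|.$$
The right side tends to zero as $h\to0$.

*Coupling.* Apply the transportation inequality conditionally on $\mathbf x$, and then Jensen's inequality. This gives $\mathbf s'$ with conditional law $\bigotimes_ip_h(\cdot\mid x_i)$. The expected fraction of coordinates where $\mathbf s$ and $\mathbf s'$ differ tends to zero as $d\to\infty$ and then $h\to0$.

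Next, independently over $i$, couple $s_i'$ maximally with $\chi(\ell_i^\circ)$, where $\ell_i^\circ\sim Q_{x_i}$. By (a), the expected fraction of disagreements converges to the $Q$-mean of the total variation distance between $p_h(\cdot\mid x)$ and $Q_x\circ\chi^{-1}$. This mean tends to zero as $h\to0$, by continuity of $Q_x$ and dominated convergence.

Finally, by (a), the average expectations of $\|\ell_i-\chi(\ell_i)\|\wedge1$ and of $\|\ell_i^\circ-\chi(\ell_i^\circ)\|\wedge1$ both have limits at most $\eta$. For small $h$, the quantity in the lemma therefore has upper limit at most $3\eta$. A diagonal choice of $\eta$ and $h$ completes the proof. ∎

### S2. Proof of Theorem 1

We prove a slightly more general statement, which is also used for Theorems 2 and 3. Let $\omega$ denote the randomization of the method.

**Proposition S1.** *Assume (B1)–(B3) with $n$ fixed. Let $\Phi=\Phi_{\mathcal X,\omega}$ be a real function on $\mathbb R^{d\times n}\times\mathbb R^d$ that is $d^{-1/2}$-Lipschitz for the Frobenius norm. Suppose it is symmetric in the sense of Section 2.2, with permutations acting on rows. Then*
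$$\Phi(M,\epsilon_*)-\Phi(\widetilde M,\tilde\epsilon)\to0\quad\text{in probability}.$$
*This remains true if steps 1–4 are applied to a matrix $\mathcal X'$, determined by $(\mathcal X,\omega)$, with $\|\mathcal X'-\mathcal X\|_F=o_p(\delta d^{1/2})$. The choices in steps 1 and 2 may be any measurable functions of $(\mathcal X,\omega)$.*

*Proof.* It suffices to find a further subsequence of any given subsequence along which the claim holds. So we may assume (B4). By Fatou's lemma, $K_G:=\int\mu\mu^TdG\preceq K$.

**Step 1: $\widehat G\to G$ weakly, in probability.** Each entry of $\mathcal X^T\mathcal X/d$ has variance $O(\|\Gamma\|/d)$. Hence $\mathcal X^T\mathcal X/d\to K+\tau^2I$ in probability, and likewise for $\mathcal X'$. Since $\operatorname{rank}K\le r$, the sum of the $n-r$ smallest eigenvalues tends to $(n-r)\tau^2$. Therefore
$$\int\|(I-\widehat P)\mu\|^2dG\le\operatorname{tr}\{(I-\widehat P)K\}\to0.\tag{S3}$$

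First suppose that $\hat f$ is computed from $\mathcal X$. For each $x$, we have $E\hat f(x)\to f_G(x)$. The Gaussian Poincaré inequality gives
$$\operatorname{Var}\hat f(x)\le\|\Gamma\|\sup\|\nabla\phi_\delta\|^2/d\to0.$$
Thus $E\|\hat f-f_G\|_{L^1}=2\int E(f_G-\hat f)_+\to0$, by dominated convergence. Using $\mathcal X'$ changes $\hat f$ in $L^1$ by at most $\|\mathcal X'-\mathcal X\|_F/(\delta d^{1/2})=o_p(1)$.

Project $G$ by $\widehat P$ and move each point to a nearest point of the net. By (S3) and $\delta\to0$, the resulting mixture density converges to $f_G$ in $L^1$. The minimizing property of $\widehat G$ now gives
$$\|\hat f-f_{\widehat G}\|_{L^1}\to0,\qquad\|f_{\widehat G}-f_G\|_{L^1}\to0.\tag{S4}$$

Pass to a subsequence on which (S3) and (S4) hold almost surely, and fix such an outcome. The sequence $\widehat G$ is tight, because the mixtures are tight and $\sigma$ is bounded. Let $(H,P)$ be any limit point of $(\widehat G,\widehat P)$. Then $f_H=f_G$, and $P\mu=\mu$ almost surely under both $H$ and $G$.

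Choose a unit vector $v$ with $Pv=0$. For $t\perp v$ and $s\in\mathbb R$, the characteristic functions of the two mixtures at $t+sv$ give
$$\int e^{it^T\mu}e^{-\sigma^2\|t\|^2/2}\,e^{-\sigma^2s^2/2}\,d(H-G)=0.$$
The functions $\sigma\mapsto e^{-\sigma^2s^2/2}$ span a dense subspace of $C[\sigma_-,\sigma_+]$, by the Stone–Weierstrass theorem. Hence $\int e^{it^T\mu}\psi(\sigma)\,d(H-G)=0$ for every continuous $\psi$, and $H=G$.

**Step 2: a reference value.** For a matrix $y$ with rows $(\xi_i,u_i)\in\mathbb R^n\times\mathbb R$, define $\Psi(y)=\Phi(\mathcal X-\Xi,u)$, where $\Xi$ has rows $\xi_i$. Let $y^{[t]}$ be obtained by projecting each row on the ball of radius $t\ge1$. Then
$$|\Psi(y^{[t]})-\Psi(y'^{[t]})|^2\le4t^2d^{-1}\sum_i(\|y_i-y_i'\|\wedge1).\tag{$*$}$$

Let $Q'_x$ be the law of $(x-\mu,\sigma g_0)$, where $(\mu,\sigma)\sim G_x$ and $g_0$ is an independent standard normal variable. Given $(\mathcal X,\omega)$, let $y^\circ$ have independent rows with laws $Q'_{x_i}$. Let $c_t$ be the smallest conditional median of $\Psi(y^{\circ[t]})$.

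For a product measure, a draw lies within Hamming distance $d^{3/4}$ of any given set of probability at least $1/2$, except with probability tending to zero uniformly. This follows from the bounded differences inequality. Apply it to the sets where $\Psi(y^{\circ[t]})\le c_t$ and where $\Psi(y^{\circ[t]})\ge c_t$. With $(*)$, it gives $\Psi(y^{\circ[t]})-c_t\to0$ in probability.

**Step 3: the real data.** Put $y_i=(x_i-\mu_i,\epsilon_{*i})$, so that $\Psi(y)=\Phi(M,\epsilon_*)$. By symmetry, the law of $\Psi(y^{[t]})-c_t$ is unchanged if the variables are first permuted by an independent uniform permutation $\pi$. We do so, and apply Lemma 1 with $\ell_i=(\mu_i,\epsilon_{*i})$ and $\zeta=(\pi,\epsilon_*)$.

For condition (a), the empirical mean of a bounded Lipschitz function of $(x_i,\ell_i)$ does not depend on $\pi$. It has variance $O(\|\Gamma\|/d)$, by the Poincaré inequality. Its expectation converges to the mean under the law $Q$ of $(\mu+\sigma g,(\mu,\sigma g_0))$. The posterior $G_x$ is continuous in total variation by Scheffé's lemma, and hence so is $Q_x$. For condition (b), the Fisher information is $n\operatorname{tr}(\Gamma^{-1})=O(d)$.

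Take the coupling in Lemma 1 to be independent of $\omega$. It produces a version of $y^\circ$ with $d^{-1}\sum_iE(\|y_i-y_i^\circ\|\wedge1)\to0$. By $(*)$ and Step 2, $\Psi(y^{[t]})-c_t\to0$ in probability.

**Step 4: the synthetic data.** Put $\tilde y_i=(x_i^+-\tilde\mu_i,\tilde\epsilon_i)$. Since $d^{-1}\sum_i\|x_i^+-x_i\|^2\to0$ in probability, we have $\Phi(\widetilde M,\tilde\epsilon)=\Psi(\tilde y)+o_p(1)$.

Given $(\mathcal X,\omega)$, the rows $\tilde y_i$ are independent, and the average density of the $x_i^+$ is $\hat f$. The expected fraction of rejections is therefore $\int(\hat f-f_{\widehat G})_+$, which tends to zero by (S4).

If $H\to G$ weakly and $x'\to x$, then $H_{x'}\to G_x$ weakly. This is because $\phi_\sigma(x-\mu)$ is bounded and uniformly continuous, and $f_G(x)>0$. The convergence is consequently uniform for $x$ in compact sets. All but an arbitrarily small expected fraction of the $x_i$ lie in a fixed compact set.

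By Step 1, we can thus couple $\tilde y$ with a version of $y^\circ$, row by row and conditionally on $(\mathcal X,\omega)$, so that $d^{-1}\sum_iE(\|\tilde y_i-y_i^\circ\|\wedge1)\to0$. As before, $\Psi(\tilde y^{[t]})-c_t\to0$ in probability.

**Step 5: removing the truncation.** Averaged over $i$, the conditional law of $(x_i^+,\tilde\mu_i,\tilde\sigma_i)$ on the event of acceptance is
$$\frac{\min\{\hat f(x),f_{\widehat G}(x)\}}{f_{\widehat G}(x)}\,\phi_\sigma(x-\mu)\,dx\,d\widehat G\ \le\ \phi_\sigma(x-\mu)\,dx\,d\widehat G .$$
On rejection, $\tilde y_i=0$. Hence $d^{-1}\sum_iE(\|\tilde y_i\|^4\mid\mathcal X,\omega)$ is bounded by a constant. The real rows also have bounded fourth moments, by (B2).

It follows that $E|\Psi(y)-\Psi(y^{[t]})|^2$ and $E|\Psi(\tilde y)-\Psi(\tilde y^{[t]})|^2$ are $O(t^{-2})$, uniformly in $d$. Combine Steps 3 and 4, and let $t\to\infty$. ∎

*Proof of Theorem 1.* For fixed $a$, apply Proposition S1 to each coordinate of $(M',u)\mapsto F(M'a+u)/(1+\|a\|)$. By (B1) and Step 5, $\|M\|$ and $\|\widetilde M\|$ are $O_p(d^{1/2})$. Both terms in the theorem are therefore Lipschitz in $a$, with constant $O_p(1)$. A finite net of the ball gives the uniform statement. ∎

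### S3. Proofs of Theorem 2 and Corollaries 1 and 2

All limits in this section are in probability.

*Proof of Corollary 2(i).* Proposition S1 gives $B^T(M-\widetilde M)=o_p(d^{1/2})$. Given $(\mathcal X,\omega)$, the rows of $\widetilde M-\overline M$ are independent and centered. Each entry of $B^T(\widetilde M-\overline M)$ therefore has conditional variance at most
$$\max_iE(\|\tilde\mu_i-x_i\|^2\mid\mathcal X)\le\Big\{\sum_iE(\|\tilde\mu_i-x_i\|^4\mid\mathcal X)\Big\}^{1/2}=O(d^{1/2}),$$
by Step 5. Thus $B^T(M-\overline M)=o_p(d^{1/2})$. Also $B^T\epsilon_*=O_p(\|\Gamma\|^{1/2})=o_p(d^{1/2})$, which proves the claim. ∎

*Limiting inner products.* Assume (B4). The matrices $d^{-1/2}\mathcal X$ and $d^{-1/2}\overline M$ are themselves symmetric choices of $B$, with norm $O_p(1)$. Hence
$$\mathcal X^T\overline M/d\to K,\qquad\overline M^T(M-\overline M)/d\to0.$$

For a unit vector $a$, apply Proposition S1 to $\Phi(M',u)=d^{-1/2}\|(M'-\overline M)a\|$. The quantity $d^{-1}\|(\widetilde M-\overline M)a\|^2$ has conditional mean $d^{-1}\sum_ia^T\operatorname{Cov}(\tilde\mu_i\mid\mathcal X)a$. By Step 5, its conditional variance is $O(1/d)$.

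This conditional mean tends to $a^TVa$. Indeed, the contribution of $x_i^+-x_i$ is negligible. By the coupling in Step 4, the average conditional covariance of the truncated rows $\tilde y_i^{[t]}$ has the same limit as that of the $y_i^{\circ[t]}$. The latter is the empirical mean of a bounded continuous function of $x_i$, so it converges to the corresponding mean under $f_G$. Step 5 allows $t\to\infty$, and $\operatorname{Cov}(x-\mu\mid x)=\operatorname{Cov}(\mu\mid x)$.

By polarization, $(M-\overline M)^T(M-\overline M)/d\to V$, and so $\overline M^T\overline M/d\to K-V$. Put $D=\overline M-\mathcal XA$. Using $K(I-A)=\tau^2A$, we obtain
$$\mathcal X^TD/d\to0,\qquad D^TD/d\to K-V-KA=\Delta .$$
In particular, $\Delta\succeq0$.

*Proof of Theorem 2(i).* Let $Y=d^{-1/2}[\mathcal X,D]$. Then $Y^TY\to\Omega=\operatorname{diag}(K+\tau^2I,\Delta)$. By Corollary 2(i),
$$[\widehat W,\ \widehat W_*-\widehat WA]=B^TY+o_p(1).$$
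Write $Y=O(Y^TY)^{1/2}$, where $O=Y(Y^TY)^{-1/2}$ is defined with the pseudoinverse and $\|O\|\le1$. Then $B^TY=T\Omega^{1/2}+o_p(1)$, where $T=[T_1,T_2]=B^TO$ has norm at most one. Conversely, for any $T$ with $\|T\|\le1$, the symmetric choice $B=OT^T$ gives $B^TY\to T\Omega^{1/2}$.

*Proof of Theorem 2(ii).* The first equivalence follows from (i). For the second, put $w(x)=E(\mu\mid x)-Ax$. The mean squared error matrix of $Ax$ as an estimate of $\mu$ can be written in two ways:
$$(I-A)K_G(I-A)+\tau^2A^2=V+E\,w(x)w(x)^T.$$
Also $\tau^2A=(I-A)K(I-A)+\tau^2A^2$. Subtracting gives
$$\Delta=E\,w(x)w(x)^T+(I-A)(K-K_G)(I-A),\tag{S5}$$
a sum of two nonnegative definite matrices. Under (1), we have $K_G=K$ and $E(\mu\mid x,\sigma)=Ax$, so $\Delta=0$.

Conversely, suppose $\Delta=0$, so that $E(\mu\mid x)=Ax$. Take a unit vector $v$ with $Kv=0$. Then $Av=0$, and $v^T\mu=0$ almost surely. For $t\perp v$ and $s\in\mathbb R$,
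$$0=E\big[(\mu-Ax)e^{i(t+sv)^Tx}\big]=E\big[\{(I-A)\mu-i\sigma^2At\}e^{it^T\mu}e^{-\sigma^2(\|t\|^2+s^2)/2}\big].$$
By the density argument of Step 1, the conditional mean of $\{(I-A)\mu-i\sigma^2At\}e^{it^T\mu}$ given $\sigma$ vanishes. By continuity in $t$, this holds for all $t\perp v$ outside a single null set of $\sigma$.

Since $(I-A)^{-1}A=\tau^{-2}K$, the conditional characteristic function $\psi_\sigma$ of $\mu$ satisfies $\nabla\psi_\sigma(t)=-\sigma^2\tau^{-2}Kt\,\psi_\sigma(t)$. Integrating along rays from $\psi_\sigma(0)=1$ gives (1).

*Proof of Theorem 2(iii).* If $W_*=W$, then $W(I-A)=T_2\Delta^{1/2}$, and $I-A$ is invertible. ∎

*Proof of Corollary 2(ii).* Put $N=\mathcal X-\overline M$. Then $N^T\mathcal X/d\to\tau^2I$ and $N^TN/d\to\tau^2I-V$. The second limit is positive definite, because $V\preceq\tau^2A\prec\tau^2I$.

Clearly $\|B_0\|\le d^{-1/2}\|\mathcal X\|=O_p(1)$. Since $B_0^TN=0$, part (i) gives $\widehat W_*=\widehat W+o_p(1)$. Moreover, $\widehat W=B_0^TB_0$ is the Schur complement of $N^TN/d$ in the Gram matrix of $d^{-1/2}[N,\mathcal X]$. This gives the stated limit. The matrix $[N,\mathcal X]$ is a fixed invertible transform of $[\mathcal X,D]$, so the limiting Gram matrix has rank $n+\operatorname{rank}\Delta$. Its Schur complement thus has the same rank as $\Delta$. ∎

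*Proof of Corollary 1.* Up to $o_p(1)$, the squared cosines are the $m$ leading eigenvalues of $K^{-1/2}(M^TBB^TM/d)K^{-1/2}$. We may replace $B^TM$ by $B^T\overline M$, and
$$\overline M^TBB^T\overline M/d\preceq\overline M^T\overline M/d\to K-V=KA+\Delta.$$
This gives the bounds. The limit has rank at most $m$, because $0\preceq K-V\preceq K$. Equality therefore holds in the limit for the first $m$ left singular vectors of $\overline M$.

For standard PCA, $B^TD=o_p(d^{1/2})$, and $M^TBB^TM/d\to KA$. Since $0\preceq\Delta\preceq\tau^2A$, the range of $\Delta$ lies in that of $K$. Comparing traces shows that PCA attains all the bounds exactly when $\Delta=0$. ∎

### S4. Proof of Theorem 3

Let the columns of $J$ be an orthonormal basis of the row space of $M$, and put $\mathcal Y=[\mathcal XJ,\tau g]$. This matrix satisfies (B1)–(B3), with sample size $m+1$ and signal $[MJ,0]$.

The remainder $\mathcal X(I-JJ^T)$ is independent of $\mathcal Y$ and has i.i.d. rows. We include it in the randomization $\omega$. A symmetric method based on $\mathcal X$ then becomes a symmetric method based on $\mathcal Y$. Under the hypothesis of (ii), the model for $\mathcal Y$ satisfies (B4) and (1), with $K=\operatorname{diag}(K_0,0)$. So (ii) follows from Theorem 2(ii).

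For (i), the standard bounds on the singular values of a normal matrix give
$$\|\mathcal X^T\mathcal X-M^TM-d\tau^2I\|=O_p\{(nd)^{1/2}\}.$$
By the Davis–Kahan theorem, there is an orthogonal $m\times m$ matrix $O$, depending on $\mathcal X$, with $\|\widehat JO-J\|=O_p\{(n/d)^{1/2}\}$. Consequently $\|\mathcal X\widehat JO-\mathcal XJ\|_F=O_p(n^{1/2})$.

It follows that $\|\mathcal X\widehat J\|_F^2-\|\mathcal XJ\|_F^2=O_p\{(nd)^{1/2}\}$. Also $\|\mathcal X(I-JJ^T)\|_F^2/\tau^2$ is chi-squared with $d(n-m)$ degrees of freedom. Hence $\hat\tau-\tau=O_p\{(nd)^{-1/2}\}$.

The matrix $\mathcal Y'=[\mathcal X\widehat JO,\hat\tau g]$ therefore satisfies
$$\|\mathcal Y'-\mathcal Y\|_F=O_p(n^{1/2})=o_p(\delta d^{1/2}).$$
Steps 1–4 commute with a rotation of the columns, if the net and the minimizer are rotated too. So $\widetilde NO$ consists of the first $m$ columns of a valid output for $\mathcal Y'$.

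Let $\bar F(v)$ be the mean of $F(n^{-1/2}v+\tau g'')$ over an independent $g''\sim N(0,I_d)$. This function is symmetric and $d^{-1/2}$-Lipschitz. Proposition S1 gives
$$\bar F(MJb)-\bar F(\widetilde NOb)\to0\qquad\text{for each }b\in\mathbb R^m.$$
By the Poincaré inequality, each coordinate of $F(n^{-1/2}v+\tau g'')$ has variance at most $\tau^2n/d\to0$, given $F$ and $v$. Hence
$$F(n^{-1/2}MJb+\epsilon_*)-F(n^{-1/2}\widetilde NOb+\tau g')\to0.$$
Both terms are Lipschitz in $b$ with constant $O_p(1)$, so the convergence is uniform over $\|b\|\le R$.

Finally, put $b=n^{1/2}J^Ta$, so that $Ma=n^{-1/2}MJb$. Uniformly over $\|a\|\le Rn^{-1/2}$,
$$\|\widetilde Ma+\hat\tau g'-n^{-1/2}\widetilde NOb-\tau g'\|\le\|\widetilde N\|\,\|\widehat JO-J\|\,\|a\|+|\hat\tau-\tau|\,\|g'\|=O_p(1).$$
Multiplying by the Lipschitz constant $(n/d)^{1/2}$ gives $o_p(1)$, which proves (i). ∎

### S5. Proof of Proposition 1

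In each case we give two priors on the parameters under which $\mathcal X$ has the same law, while $F(X(e_1))$ converges to two different constants. Take $\eta$ to be one third of the distance between these constants. The two error probabilities of any statistic then sum to at least $1-o(1)$. The supremum over parameters is at least the larger of the two, up to $o(1)$.

(a) Let $X_{ij}=b_{ij}+g_{ij}$, where $b_{ij}$ is Bernoulli with mean $p_i$ and $g_{ij}$ is standard normal, all independent. Each column of $M$ equals $(p_1,\dots,p_d)^T$, so $M$ has rank at most one.

For $\iota=0,1$, let $H_\iota$ put mass $2^{-n}\binom{n+1}{k}$ at $k/(n+1)$, for each $k\in\{0,\dots,n+1\}$ of parity $\iota$. The $(n+1)$th finite difference annihilates polynomials of degree at most $n$, but not $p^{n+1}$. So $H_0$ and $H_1$ share their first $n$ moments and differ in the next.

Draw the $p_i$ independently from $H_\iota$. The law of $\mathcal X$ depends only on the first $n$ moments, and is thus the same for both values of $\iota$. For $u\in\mathbb R^d$, take
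$$F(u)=d^{-1}\sum_{i=1}^du_i\prod_{j=1}^n\operatorname{sign}(X_{ij}).$$
This is a symmetric linear method. We have $E\{\operatorname{sign}(X_{ij})\mid p_i\}=c_0p_i$, where $c_0=P(|g_{11}|<1)>0$. By the law of large numbers, $F(X(e_1))\to c_0^n\int p^{n+1}dH_\iota$, which depends on $\iota$.

(b) Compare $M=0$ and $\Gamma=2I$ with a matrix $M$ of i.i.d. standard normal entries and $\Gamma=I$. The second prior satisfies $\|M\|_F^2\le2nd$ with probability tending to one. The law of $\mathcal X$ is the same in both cases. For $F(u)=d^{-1/2}\|u-X_1\|$, the limit of $F(X(e_1))$ is $2$ in the first case and $2^{1/2}$ in the second. ∎
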